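# ON THE APPROXIMATIVE ROOTS OF MONOTONE VECTOR FIELDS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popov's theorem on the optimal correction of unsolvable monotone equations is extended from Euclidean space to all finite-dimensional Hadamard manifolds. The field and the criterion of correction may be set-valued and need not be gradients. The criterion must depend only on parallel invariants of the residual and satisfy a sign condition, which is void in the Euclidean case. Under range, qualification and recession conditions, the regularized equations are solvable for small values of the parameter and all limit corrections are optimal. For a strongly monotone criterion and an attained optimal correction, the Euclidean error estimate holds with the same constant, whatever the curvature. Under an additional uniqueness condition on the multiplier, the regularized roots follow a geodesic ray.

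**Keywords:** Variational inequality, monotone vector fields, Hadamard manifolds, optimal correction, improper mathematical programming problems.

## 1. INTRODUCTION

Many equations that are not monotone in the usual sense become monotone in a Riemannian metric of nonpositive curvature. Among them are algebraic Riccati equations and the optimality systems of geodesically convex programs and games. Such equations may have no solution. In Euclidean space, Popov [1], following the theory of improper problems [2], showed how to find an optimal correction by regularization. This paper proves his theorem in the curved setting.

Let $M$ be a Hadamard manifold, i.e. a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Denote the distance by $d$, the tangent space at $z$ by $M_z$, the inverse of $\exp_z$ by $\log_z$, and the parallel transport along the geodesic from $w$ to $z$ by $P_{wz}$. A field $T$ assigns to each $z$ a possibly empty set $Tz\subset M_z$. It is called monotone [3, 4] if
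$$\langle y,\log_z w\rangle+\langle y',\log_w z\rangle\le 0\quad\text{for all } y\in Tz,\ y'\in Tw .$$
We study the possibly unsolvable equation
$$Tz\ni 0. \tag{1}$$

Residuals at different points lie in different spaces, so we compare them by their invariants. Let $E$ be a Euclidean space, and let $\rho_1,\dots,\rho_m\in E$ ($m\ge0$) satisfy $\langle\rho_i,\rho_j\rangle\le0$ for $i\ne j$. Put
$$C=\{\lambda\in E:\langle\rho_i,\lambda\rangle\ge0,\ i=1,\dots,m\}.$$
The dual cone $C^*$ is generated by the $\rho_i$. We fix a *spectral mapping* $\sigma$ from tangent vectors to $C$. It is required to be invariant under parallel transport along all curves and to satisfy
$$\|\sigma x\|=\|x\|,\qquad \langle x,y\rangle\le\langle\sigma x,\sigma y\rangle\qquad(x,y\in M_z). \tag{2}$$
Vectors giving equality in the second relation are called *aligned*. We also require that for all $y\in M_z$ and $a\in C$ some $x$ with $\sigma x=a$ is aligned with $y$. On a single space these are the axioms of [6].

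The basic examples are the following, together with their products:

- $M=C=E$ and $\sigma=I$;
- any $M$, with $C=\mathbb R_+$ and $\sigma y=\|y\|$;
- a symmetric space of noncompact type, with $\sigma$ the projection onto a Weyl chamber $C$ [5].

By the theorems of de Rham and Berger–Simons [7, Ch. 10], on every $M$ some such product separates the vectors that are not parallel translates of each other. Thus every parallel invariant is a function of a suitable $\sigma$.

The set of corrections that make (1) solvable is
$$W=\{\sigma y: y\in Tz,\ z\in M\}.$$
Let a closed convex set $R\subset C$ restrict their choice, and let $S:E\to2^E$ evaluate it. As in [1], the problem is to find $\lambda_0\in W_R=cl(R\cap W)$ such that, for some $s_0\in S\lambda_0$,
$$\langle s_0,\lambda_0-\lambda\rangle\le0\quad\text{for all }\lambda\in W_R. \tag{3}$$
If $\lambda_0=\sigma y_0$ with $y_0\in Tz_0$, we call $z_0$ an *approximative root* of (1).

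In linear spaces the correction of least norm is well studied, see [8–10]. On Hadamard manifolds, Hirai and Sakabe [11] minimize the norm of the gradient of a convex function. The closest work is that of Hirai [12], who introduced convex criteria invariant under parallel transport. He minimizes them along a generalized gradient flow, for twice differentiable convex functions on certain classes of manifolds. A discrete method for the gradient problem is given in [13]. Hirai's argument rests on an energy identity, which a general monotone field does not have.

Below neither $T$ nor $S$ needs a potential, and $M$ is arbitrary. The main result is Theorem 3: under conditions (a)–(d) of Section 2 the regularized problems are solvable for small values of the parameter, and their limit corrections solve (3). Theorem 4 gives error estimates for strongly monotone criteria. Theorem 5 describes the regularized roots when the multiplier is unique.

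## 2. MAIN RESULTS

We use the convexity of the distance between two geodesics and the comparison inequality [14]
$$\|\log_z w-\log_z w'\|\le d(w,w'). \tag{4}$$
By (2), $\sigma$ is nonexpansive on each $M_z$. Being invariant under transport, it is continuous on the tangent bundle. We also note a consequence of $\langle\rho_i,\rho_j\rangle\le0$:
$$\text{if }\lambda\in C\text{ and }\langle\rho_i,\lambda\rangle>0,\text{ then }\lambda-t\rho_i\in C\text{ for small }t>0. \tag{5}$$

The first lemma collects standard properties of spectral mappings (cf. [6]).

**Lemma 1.** (i) If $x,x'$ are aligned, then $\sigma(tx+t'x')=t\sigma x+t'\sigma x'$ for $t,t'\ge0$, and all such combinations are aligned with each other.

(ii) If $\sigma u=a+a'$ with $a,a'\in C$, then $u=x+x'$ with aligned $x,x'$ such that $\sigma x=a$, $\sigma x'=a'$. Any vector aligned with $u$ and having spectrum $a$ can serve as $x$.

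**P r o o f.** (i) Put $v=tx+t'x'$ and $c=t\sigma x+t'\sigma x'$. Then $\|\sigma v\|=\|v\|=\|c\|$ and $\|v\|^2\le\langle\sigma v,c\rangle$, so $\sigma v=c$. Alignment follows by bilinearity.

(ii) Take $x,x'$ aligned with $u$, with spectra $a,a'$. Then $\langle x+x',u\rangle=\|u\|^2$ and $\|x+x'\|\le\|a+a'\|=\|u\|$. Hence $x+x'=u$, and equality of the norms gives $\langle x,x'\rangle=\langle a,a'\rangle$. ∎

Fix a centre $o\in M$. Put $S_R=S+N_R$, where $N_R$ is the normal cone mapping of $R$. For $\alpha>0$ the auxiliary problem is to find $z$ and $y$ such that
$$y\in Tz,\qquad y\text{ is aligned with }\log_z o,\qquad \alpha\,\sigma\log_z o\in S_R(\sigma y). \tag{6}$$
For a solution $(z_\alpha,y_\alpha)$ we write $\lambda_\alpha=\sigma y_\alpha$ and $s_\alpha=\alpha\,\sigma\log_{z_\alpha}o$. If we define
$$f\lambda=\{-\sigma\log_z o:\ \text{some }y\in Tz\text{ with }\sigma y=\lambda\text{ is aligned with }\log_z o\},$$
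then (6) becomes Popov's equation $S_R\lambda+\alpha f\lambda\ni0$.

**Theorem 1.** If $T$ is monotone, then $f:E\to2^E$ is monotone.

**P r o o f.** Fix $a\in C$ and put $N(x)=\langle a,\sigma x\rangle=\max\{\langle y,x\rangle:\sigma y=a\}$. This function is sublinear on each tangent space. We first show that it is convex along Jacobi fields. For smooth invariant Finsler norms this is known, see [15]; we give a direct argument that needs no smoothness.

Let $x,y$ be aligned and let $\mathcal R$ be the curvature tensor. For $A=\mathcal R(v,v')$ the maps $e^{tA}$ lie in the holonomy group [7, Ch. 10]. By (2), $\langle e^{tA}x,y\rangle$ is maximal at $t=0$, so
$$\langle Ax,y\rangle=0,\qquad \langle Ax,Ay\rangle\ge0 .$$
The first relation gives $\mathcal R(x,y)=0$. By the Bianchi identity, $Bv:=\mathcal R(v,x)y=\mathcal R(v,y)x$, and $B$ is symmetric.

Suppose $Bv=bv$ with $b>0$ and $\|v\|=1$. The second relation, with $A=\mathcal R(v,x)$ and then $A=\mathcal R(v,y)$, gives $\langle\mathcal R(v,x)x,v\rangle\ge0$ and $\langle\mathcal R(v,y)y,v\rangle\ge0$. Then $\langle\mathcal R(v,x+y)(x+y),v\rangle\ge2b>0$, contrary to nonpositive curvature. Hence $\langle\mathcal R(x,v)v,y\rangle=\langle Bv,v\rangle\le0$ for all $v$.

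Let $X(t)$ be a Jacobi field. Given $t_0$, choose $y$ aligned with $X(t_0)$, $\sigma y=a$, and extend it parallelly. The function $\langle y(t),X(t)\rangle$ is a minorant of $N(X(t))$ touching it at $t_0$. By the Jacobi equation its second derivative at $t_0$ is nonnegative. Since $t_0$ is arbitrary, $N(X(t))$ is convex. In particular, $X(0)=0$ implies $N(X'(0))\le N(X(1))$.

Let $c:[0,1]\to M$ be the geodesic from $w$ to $o$, and $x(\tau)=\log_z c(\tau)$. Applying the last inequality to $X(t)=\partial_\tau\exp_z(tx(\tau))$ gives $N(\dot x(\tau))\le N(\dot c(\tau))=N(\log_w o)$. Integration yields
$$N(\log_z o-\log_z w)\le N(\log_w o).$$

Now let $y\in Tz$ and $y'\in Tw$ be aligned with $\log_z o$ and $\log_w o$, respectively. Put $r=\sigma\log_z o$ and $r'=\sigma\log_w o$. With $a=\sigma y$ we obtain $\langle\sigma y,r-r'\rangle\le\langle y,\log_z w\rangle$. Adding the symmetric inequality gives $\langle\sigma y-\sigma y',r-r'\rangle\le0$. ∎

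In the Euclidean case $dom\,f=W$, and [1] relies on this equality and on the maximality of $f$. Both fail on manifolds. For the field of rotations of the hyperbolic plane about $o$, with $\sigma y=\|y\|$, the graph of $f$ is the single point $(0,0)$, whereas $W=\mathbb R_+$. So the existence and optimality of the corrections require a different proof.

Put
$$D=dom\,S_R,\qquad U=conv\,W+C^*.$$
For $A\subset E$ let $A_\infty$ be the set of limits of $t_na_n$ with $a_n\in A$, $t_n\to+0$. We shall need the following conditions.

**(a)** $T$ is monotone, and for each $p\in M$ there is $z$ with $\log_z p\in Tz$.

**(b)** $ri\,D\cap ri\,U\ne\varnothing$.

**(c)** $S_R$ is maximal monotone, and $\langle\rho_i,s\rangle\ge0$ whenever $s\in S_R\lambda$ and $\langle\rho_i,\lambda\rangle>0$.

**(d)** For each nonzero $e\in D_\infty\cap W_\infty$ there are $\mu\in D\cap U$ and $s\in S_R\mu$ with $\langle s,e\rangle>0$.

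We freely use Minty's theorems in Euclidean space: a monotone $B$ is maximal if and only if $I+B$ is onto, and then $dom\,B$ is almost convex, i.e. contains the relative interior of its convex hull [16, Ch. 12].

Thus (a) is maximal monotonicity when $M=E$. On curved spaces it is the usual substitute for maximality [4, 17]. Condition (b) holds automatically if $D=C$ and $W\ne\varnothing$, because $C-C^*=E$.

By (5), condition (c) holds if $S_R=\partial q$, where $q$ is a proper closed convex function with domain in $C$, and $q(\lambda)\le q(\mu)$ for $\lambda,\mu\in C$ with $\mu-\lambda\in C^*$. For matrices this is Schur convexity. The sign requirement cannot be omitted: for $\sigma y=\|y\|$, $T\equiv0$, $R=C$, $S\equiv-1$, all the other requirements hold and (6) has no solution.

Condition (d) is a recession condition of the usual kind [18]. It is void if $R$ or $W$ is bounded. Given (b) and (c), it also holds if $S_R$ is strongly monotone or is the subdifferential of a function with bounded level sets. In these cases take $\mu=\mu_0+te$ with $\mu_0\in ri\,D\cap ri\,U$ and $t$ large.

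The general scheme of [1] enters its theorems only through a monotone mapping $f$. It is recovered by taking $M=E$, $\sigma=I$, $o=0$, $T=f^{-1}$. The assumptions of Theorems 4 and 5 of [1] then imply (a)–(d) once $R$ is replaced by $W_R$, which changes neither (3) nor (6).

**Lemma 2.** Let $T$ be monotone, $y\in Tz$, $y'\in Tw$ and $x=P_{wz}y'$. Then
$$\langle\log_z o,\,y-x\rangle\le d(o,w)\,\|y-x\|. \tag{7}$$
Moreover, for each $\mu\in U$ there is a constant $K_\mu$ with the following property. Whenever $y\in Tz$ is aligned with $\log_z o$ and $\alpha>0$, the vectors $\lambda=\sigma y$ and $s=\alpha\,\sigma\log_z o$ satisfy
$$\langle s,\lambda-\mu\rangle\le\alpha K_\mu(1+\|\lambda\|). \tag{8}$$

**P r o o f.** Monotonicity means $\langle\log_z w,y-x\rangle\le0$, so (7) follows from (4). For $\mu=\sigma y'$, relations (2) and (7) give
$$\langle s,\lambda-\mu\rangle\le\alpha\langle\log_z o,y-x\rangle\le\alpha\, d(o,w)(\|\lambda\|+\|\mu\|).$$
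Inequality (8) passes to convex combinations. Adding an element of $C^*$ to $\mu$ does not increase its left side, since $s\in C$. ∎

The next statement is the direct extension of Theorem 3 of [1].

**Theorem 2.** Let $T$ be monotone and let $S$ be upper semi-continuous and compact-valued on $W_R$. If (6) has solutions for $\alpha_n\to+0$, then every cluster point of $\{\lambda_{\alpha_n}\}$ solves (3).

**P r o o f.** Assume $\lambda_n=\lambda_{\alpha_n}\to\lambda_0$. Write $s_{\alpha_n}=s_n'+l_n$ with $s'_n\in S\lambda_n$, $l_n\in N_R\lambda_n$. Passing to a subsequence, $s_n'\to s_0\in S\lambda_0$. For $\mu\in R\cap W$, (8) gives $\langle s_n',\lambda_n-\mu\rangle\le\alpha_nK_\mu(1+\|\lambda_n\|)$. The limit of this inequality yields (3). ∎

Theorem 2 presupposes that solutions and cluster points exist. The main theorem provides both, and it does not require $S$ to be locally bounded.

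**Theorem 3.** Let (a)–(d) hold. Then there is $\alpha_0>0$ such that (6) is solvable for all $0<\alpha\le\alpha_0$, and the corrections $\lambda_\alpha$ of all these solutions form a bounded set. Every cluster point $\lambda_0$ of $\lambda_\alpha$ as $\alpha\to+0$ solves (3). More strongly, for some multiplier $s_0\in S_R\lambda_0$,
$$\langle s_0,\lambda_0-\mu\rangle\le0\quad\text{for all }\mu\in U. \tag{9}$$

**P r o o f.** *Step 1: lifting the criterion.* On each $M_z$ define
$$\hat Sy=\{u:\ u\text{ is aligned with }y,\ \sigma u\in S_R(\sigma y)\}.$$
For $u\in\hat Sy$ and $u'\in\hat Sy'$, (2) gives $\langle u-u',y-y'\rangle\ge\langle\sigma u-\sigma u',\sigma y-\sigma y'\rangle\ge0$. So $\hat S$ is monotone.

Given $x\in M_z$, write $\sigma x=\lambda+s$ with $s\in S_R\lambda$. If $\langle\rho_i,\lambda\rangle>0$, then $\langle\rho_i,s\rangle\ge0$ by (c). If $\langle\rho_i,\lambda\rangle=0$, then $\langle\rho_i,s\rangle=\langle\rho_i,\sigma x\rangle\ge0$. Hence $s\in C$, and Lemma 1(ii) gives $x=y+u$ with $u\in\hat Sy$. Thus $\hat S$ is maximal monotone.

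For $\varepsilon>0$ put
$$Y_\varepsilon=(\hat S+\varepsilon I)^{-1}+\varepsilon I.$$
This mapping is single-valued, everywhere defined, Lipschitz, and strongly monotone with modulus $\varepsilon$. It commutes with parallel transport. Hence $z\mapsto Y_\varepsilon(\alpha\log_z o)$ is a continuous field.

*Step 2: a perturbed problem.* Let $\log_z p\in Tz$ and $\log_{z'}p'\in Tz'$. The distance between the geodesics from $z$ to $p$ and from $z'$ to $p'$ is convex. By monotonicity its initial derivative is nonnegative, so $d(z,z')\le d(p,p')$. Thus (a) defines a nonexpansive resolvent $J:p\mapsto z$. Since $y\in Tz$ if and only if $z=J(\exp_z y)$, the graph of $T$ is closed.

For $t\in[0,1]$ put
$$Y^t(z)=(1-t)\log_z o+tY_\varepsilon(\alpha\log_z o),\qquad H_t(z)=J(\exp_z Y^t(z)).$$
The fixed points of $H_t$ are the solutions of $Y^t(z)\in Tz$. With $r=d(o,z)$ and a constant $K$ independent of $t$ and $z$,
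$$\langle\log_z o,Y^t(z)\rangle\ge\min(1,\alpha\varepsilon)\,r^2-Kr,\qquad\|Y^t(z)\|\le K(1+r).$$
So (7), with any fixed $y'\in Tw$, bounds all the fixed points. The map $H_0$ is constant and $M$ is homeomorphic to a Euclidean space. By the homotopy invariance of the Brouwer degree, $H_1$ has a fixed point $z$.

Put $u=\alpha\log_z o$, $y=Y_\varepsilon u\in Tz$ and $\tilde y=y-\varepsilon u$. Then $u-\varepsilon\tilde y\in\hat S\tilde y$. Both $u$ and $y$ are nonnegative combinations of the aligned vectors $\tilde y$ and $u-\varepsilon\tilde y$. By Lemma 1(i) they are aligned, and $\lambda=\sigma y$, $s=\sigma u$, $\tilde\lambda=\sigma\tilde y$ satisfy
$$\lambda=\tilde\lambda+\varepsilon s,\qquad s-\varepsilon\tilde\lambda\in S_R\tilde\lambda. \tag{10}$$
Solutions of (6) satisfy (10) with $\varepsilon=0$. The next step covers both cases.

*Step 3: bounds.* Take $\nu\in D$, $s_\nu\in S_R\nu$ and $\mu\in U$. From (10) and the monotonicity of $S_R$,
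$$\langle s,\tilde\lambda-\nu\rangle\ge\langle s_\nu,\tilde\lambda-\nu\rangle+\varepsilon\langle\tilde\lambda,\tilde\lambda-\nu\rangle\ge\langle s_\nu,\lambda-\nu\rangle-\tfrac\varepsilon2\|s\|^2-\varepsilon(\|s_\nu\|^2+\|\nu\|^2).$$
Since $\langle s,\lambda-\mu\rangle=\varepsilon\|s\|^2+\langle s,\tilde\lambda-\nu\rangle+\langle s,\nu-\mu\rangle$, inequality (8) yields
$$\tfrac\varepsilon2\|s\|^2+\langle s_\nu,\lambda-\nu\rangle+\langle s,\nu-\mu\rangle\le\alpha K_\mu(1+\|\lambda\|)+\varepsilon(\|s_\nu\|^2+\|\nu\|^2). \tag{11}$$

We claim that, for some $\alpha_0>0$, the vectors $\lambda$ are bounded uniformly over $0<\alpha\le\alpha_0$, $0\le\varepsilon\le\alpha_0$. Otherwise there are sequences with $\alpha_n,\varepsilon_n\to0$, $\|\lambda_n\|\to\infty$ and $\lambda_n/\|\lambda_n\|\to e$. Take $\nu=\mu\in D\cap U$ in (11). Then $\varepsilon_n\|s_n\|^2=O(\|\lambda_n\|)$, so $\|\lambda_n-\tilde\lambda_n\|=o(\|\lambda_n\|)$. Hence $e\in D_\infty\cap W_\infty$. Dividing (11) by $\|\lambda_n\|$, we get $\langle s_\mu,e\rangle\le0$ for all $\mu\in D\cap U$ and $s_\mu\in S_R\mu$. This contradicts (d).

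Let $L$ be the linear span of $D-U$. By (b), $D-U$ contains a neighbourhood of zero in $L$. Since $\lambda$ is bounded, (11) bounds $\langle s,x\rangle$ from above for each $x\in D-U$. Therefore the projections of the vectors $s$ onto $L$ are uniformly bounded.

*Step 4: existence.* Fix $\alpha\le\alpha_0$. For $\varepsilon>0$ we have $s=(\lambda-\tilde\lambda)/\varepsilon\in L$, so $s$ itself is bounded. Hence $d(o,z)=\|s\|/\alpha$ and $\|y\|=\|\lambda\|$ stay bounded as $\varepsilon\to0$. The graphs of $T$ and $S_R$ are closed and $\sigma$ is continuous. So any cluster point of $(z,y)$ solves (6).

*Step 5: optimality.* Suppose that $\lambda_n\in R\cap W$, $\lambda_n\to\lambda_0$, $s_n\in S_R\lambda_n$, and
$$\limsup\,\langle s_n,\lambda_n-\mu\rangle\le0\quad\text{for all }\mu\in U.$$
By (8), this is the situation at a cluster point. For $\nu\in D$ and $\mu\in U$,
$$\langle s_n,\nu-\mu\rangle\le\langle s_\nu,\nu-\lambda_n\rangle+\langle s_n,\lambda_n-\mu\rangle .$$
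So the projections $\bar s_n$ of $s_n$ onto $L$ are bounded. Since $D-D\subset L$, maximality gives $S_R\lambda+L^\perp=S_R\lambda$ for all $\lambda\in D$. Thus $\bar s_n\in S_R\lambda_n$. Also $\lambda_n-\mu\in L$, so any cluster point $s_0\in S_R\lambda_0$ of $\{\bar s_n\}$ satisfies (9). Finally, write $s_0=s'+l$ with $s'\in S\lambda_0$, $l\in N_R\lambda_0$. Then (3) holds with $s'$. ∎

As a first consequence, the almost convexity of $W$ in Corollary 1 of [1] takes the following form.

**Corollary 1.** Under (a), the set $W+C^*$ is almost convex.

**P r o o f.** Its convex hull is $U$. Let $\mu\in ri\,U$. Take $S=0$ and $R=\{\lambda\in C:\mu-\lambda\in C^*\}$. This set is bounded, since $\|\lambda\|^2\le\langle\lambda,\mu\rangle$ on it. So (d) is void, and (c) follows from (5).

To check (b), write $\mu=\mu'+p$ with $\mu'\in ri\,conv\,W$ and $p\in ri\,C^*$. There is $\delta\in C\cap ri\,C^*$. Indeed, otherwise separation would give $h\ne0$ with $h\in C$ and $-h\in C^*$, which is impossible. For small $t>0$ we have $\mu'+t\delta\in R\cap ri\,U$. Since $R$ lies in the affine hull of $U$, (b) follows.

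By Theorem 3, $R\cap W\ne\varnothing$, i.e. $\mu\in W+C^*$. ∎

We turn to strongly monotone criteria.

**Theorem 4.** Let (a), (b) hold, and let $S_R-\gamma I$ have the properties listed in (c) for some $\gamma>0$. Then (6) is solvable for every $\alpha>0$, its correction $\lambda_\alpha$ is unique, and $\lambda_\alpha$ converges to the unique solution $\lambda_0$ of (3) as $\alpha\to+0$. For all $y'\in Tw$ with $\mu=\sigma y'\in D$, and all $s_\mu\in S_R\mu$,
$$\frac\gamma2\|\lambda_\alpha-\mu\|^2+\langle s_\mu,\lambda_\alpha-\mu\rangle\le\frac{\alpha^2d(o,w)^2}{2\gamma}. \tag{12}$$

**P r o o f.** The mapping $S_R$ satisfies (c) and is strongly monotone. This adds the term $\gamma\|\tilde\lambda-\nu\|^2$ to the left side of (11). For $\varepsilon\le1$ we have $\|\lambda-\nu\|^2\le2\|\tilde\lambda-\nu\|^2+2\varepsilon\|s\|^2$. So (11) with $\nu=\mu$ bounds $\lambda$ for $\alpha$ in any bounded interval, and Step 4 gives solvability for every $\alpha$.

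The correction $\lambda_\alpha$ is unique by Theorem 1. The solution of (3) is unique by strong monotonicity. Convergence follows from Theorem 3.

To prove (12), drop the index $\alpha$ and put $u=\alpha\log_z o$, $x=P_{wz}y'$. As in Step 1, considering the cases $\langle\rho_i,\lambda\rangle>0$ and $\langle\rho_i,\lambda\rangle=0$ shows that $s-\gamma\lambda\in C$. By Lemma 1(ii), $u=\gamma y+x'$, where $x'$ is aligned with $y$ and $\sigma x'=s-\gamma\lambda$. Therefore
$$\begin{aligned}\langle u,y-x\rangle&\ge\frac\gamma2\big(\|\lambda\|^2-\|\mu\|^2+\|y-x\|^2\big)+\langle s-\gamma\lambda,\lambda-\mu\rangle\\&=\frac\gamma2\|y-x\|^2+\langle s,\lambda-\mu\rangle-\frac\gamma2\|\lambda-\mu\|^2 .\end{aligned}$$
By (7), the left side is at most $\frac\gamma2\|y-x\|^2+\alpha^2d(o,w)^2/(2\gamma)$. It remains to use $\langle s,\lambda-\mu\rangle\ge\langle s_\mu,\lambda-\mu\rangle+\gamma\|\lambda-\mu\|^2$. ∎

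**Corollary 2.** Under the assumptions of Theorem 4, let an approximative root $z_0$ exist, and let $s_0$ be a multiplier in (9). Then for all $\alpha>0$
$$\|\lambda_\alpha-\lambda_0\|\le\frac{\alpha\,d(o,z_0)}\gamma,\qquad0\le\langle s_0,\lambda_\alpha-\lambda_0\rangle\le\frac{\alpha^2d(o,z_0)^2}{2\gamma}.$$

**P r o o f.** Take $\mu=\lambda_0$ and $s_\mu=s_0$ in (12). Both terms on the left are nonnegative by (9). ∎

The first estimate is that of Corollary 3 of [1], with no loss due to curvature. It is exact on every $M$. Equality holds for $R=C$, $S=\gamma I$ and the field with $Tz_0=M_{z_0}$ and $Tz=\varnothing$ elsewhere.

When an approximative root exists, a small change of the scheme removes condition (d), in the Euclidean case as well.

**Corollary 3.** Let (a)–(c) hold, and replace $S$ by $S+\alpha I$ in (6). The resulting problem is solvable for all $\alpha>0$, and every cluster point of $\lambda_\alpha$ as $\alpha\to+0$ solves the original problem (3). If $z_0$ is an approximative root with correction $\lambda_0$, then
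$$\|\lambda_\alpha\|^2\le\|\lambda_0\|^2+d(o,z_0)^2,$$
so cluster points exist.

**P r o o f.** Apply Theorem 4 with $\gamma=\alpha$. The claim about cluster points follows from (8) and Step 5, applied to $s_\alpha-\alpha\lambda_\alpha\in S_R\lambda_\alpha$. For the bound, take $\mu=\lambda_0$ and $s_\mu=s_0+\alpha\lambda_0$ in (12), with $s_0$ from (3). ∎

## 3. THE CASE OF A UNIQUE MULTIPLIER

For an unsolvable equation the points $z_\alpha$ generally go to infinity. In Euclidean space, with $S=I$, the vectors $\alpha z_\alpha$ converge [8]. On a manifold, convergence of the spectra $s_\alpha$ does not by itself fix a direction. We prove that there is a limit direction under one more condition.

**(e)** There is $s_0$ such that $S_R\lambda_0\cap C=\{s_0\}$ for every solution $\lambda_0$ of (3).

For example, (e) holds when $R=C$ and $S=I$. Indeed, if $l\in N_C\lambda$ and $\lambda+l\in C$, then $\|l\|^2=\langle\lambda+l,l\rangle\le0$.

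For $v\in M_o$ define the field
$$\xi_v(w)=-\lim_{t\to\infty}t^{-1}\log_w\exp_o(-tv).$$
When $M=E$ it is the constant field $v$. We use the independence of the cone topology of the base point [14, Ch. II.8] in the following form: the limit above exists, and if $\alpha_n\to+0$ and $-\alpha_n\log_o z_n\to v$, then $-\alpha_n\log_w z_n\to\xi_v(w)$ for each $w$. Since $\sigma(-\log_w z)=\sigma\log_z w$, inequality (4) gives $\sigma\xi_v(w)=\sigma v$.

**Theorem 5.** Let (a)–(e) hold, let $(z_\alpha,y_\alpha)$ be any solutions of (6), and put $\kappa=\inf_{\mu\in W}\langle s_0,\mu\rangle$. Then $-\alpha\log_o z_\alpha$ converges, as $\alpha\to+0$, to a vector $v_0$ with $\sigma v_0=s_0$, and
$$\langle y',\xi_{v_0}(w)\rangle\ge\kappa\quad\text{for all }w\in M,\ y'\in Tw. \tag{13}$$
There is $k>0$ such that $k\lambda_\alpha-s_0\in C$ for all small $\alpha$. Whenever this inclusion holds,
$$\alpha\,d\big(z_\alpha,\exp_o(-v_0/\alpha)\big)\le\|s_\alpha-s_0\|+\sqrt{2k\,(\langle s_0,\lambda_\alpha\rangle-\kappa)}. \tag{14}$$
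The right side of (14) tends to zero.

**P r o o f.** Since $C^*\subset L$, we have $L^\perp\subset C$. For a solution $\lambda_0$ of (3) it follows that $s_0+L^\perp\subset S_R\lambda_0\cap C$, so $L=E$ by (e). Step 3 now shows that $s_\alpha$ is bounded. By Step 5 and (e),
$$s_\alpha\to s_0,\qquad\langle s_0,\lambda_\alpha\rangle\to\kappa .$$

Let $\lambda_0$ be a cluster point of $\lambda_\alpha$, and let $\langle\rho_i,s_0\rangle>0$. If $\langle\rho_i,\lambda_0\rangle=0$, then $-\rho_i\in N_R\lambda_0$. By (5), $s_0-t\rho_i\in S_R\lambda_0\cap C$ for small $t>0$, contrary to (e). Hence $\liminf\langle\rho_i,\lambda_\alpha\rangle>0$ for every such $i$. This gives the constant $k$.

The vectors $v_\alpha=-\alpha\log_o z_\alpha$ have spectra $s_\alpha$, so they are bounded. Let $v_0$ be a cluster point and $\xi=\xi_{v_0}$. For $y'\in Tw$, monotonicity and (4) give
$$\langle y',-\alpha\log_w z_\alpha\rangle\ge\alpha\langle y_\alpha,\log_{z_\alpha}w\rangle\ge\langle s_\alpha,\lambda_\alpha\rangle-\alpha\,d(o,w)\|\lambda_\alpha\|.$$
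Passing to the limit along a subsequence yields (13).

Now fix $\alpha$ with $k\lambda_\alpha-s_0\in C$ and drop the index. By Lemma 1(ii), $ky=x+x'$ with $\sigma x=s_0$ and $\sigma x'=k\lambda-s_0$. For any $v\in M_z$ we have $\langle x',v\rangle\le\langle k\lambda-s_0,\sigma v\rangle$, whence
$$\|x-v\|^2\le\|s_0-\sigma v\|^2+2k\big(\langle\lambda,\sigma v\rangle-\langle y,v\rangle\big).$$
For $v=\alpha\log_z o$ the last bracket vanishes. For $v=\xi(z)$ the first term vanishes, and the bracket is at most $\langle s_0,\lambda\rangle-\kappa$ by (13). So $\|\alpha\log_z o-\xi(z)\|$ does not exceed the right side of (14).

Put $c=\exp_o(-v_0/\alpha)$ and $p=\exp_o(-v_0/(\alpha t))$, where $0<t<1$. The point $c$ lies at the fraction $t$ of the geodesic from $o$ to $p$. The CAT(0) inequality and (4) give
$$d(z,c)^2\le(1-t)d(z,o)^2+t\,d(z,p)^2-t(1-t)d(o,p)^2\le\|(1-t)\log_z o+t\log_z p\|^2 .$$
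Letting $t\to0$, we get $\alpha\,d(z,c)\le\|\alpha\log_z o-\xi(z)\|$. This proves (14).

Finally, (4) gives $\|v_\alpha-v_0\|\le\alpha\,d(z_\alpha,c)\to0$. So the whole family $v_\alpha$ converges. ∎

If $\kappa>0$, inequality (13) certifies that (1) has no root. Sublinear tracking of a ray is known for iterates of nonexpansive maps [19], and convergence to the boundary is known for gradient flows [11]. When an approximative root exists, we can bound the distance to the ray.

**Corollary 4.** Let the assumptions of Theorem 4 and (e) hold, and let $z_0$ be an approximative root.

(i) Suppose $\|s-s_0\|\le\ell\|\lambda-\lambda_0\|$ for all $\lambda$ near $\lambda_0$ and $s\in S_R\lambda\cap C$. Then for small $\alpha$
$$d\big(z_\alpha,\exp_o(-v_0/\alpha)\big)\le\big(\ell/\gamma+\sqrt{k/\gamma}\,\big)\,d(o,z_0).$$

(ii) Some geodesic ray $t\mapsto\exp_{z_0}(-tv)$, $t\ge0$, with $\sigma v=s_0$ consists of approximative roots.

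**P r o o f.** For (i), substitute the estimates of Corollary 2 into (14). For (ii), take $o=z_0$. Then $\lambda_\alpha=\lambda_0$ and $s_\alpha=s_0$ for all $\alpha>0$, so (14) gives $z_\alpha=\exp_{z_0}(-v_0/\alpha)$. ∎

Part (ii) is a counterpart of Theorem 11 of [1] on recession directions of the set of approximative roots.

## 4. EXAMPLES

We first check (a) for fields $T=V+\partial\varphi$. Here $\varphi$ is a proper closed geodesically convex function, and $V$ is a continuous field that is monotone on $dom\,\varphi$. The field $\partial\varphi$ satisfies (a), because $\varphi+\frac12d(\cdot,p)^2$ has a minimizer. Repeat Step 2 with its resolvent and with $Y^t(z)=\log_z p-tV(z)$. The fixed points satisfy $\log_z p\in(tV+\partial\varphi)z$, so they are bounded by (7) with $o=p$. The fixed point for $t=1$ gives (a).

Consider the algebraic Riccati equation
$$T(X)=XGX-A^{\mathrm T}X-XA-H=0,\qquad X\succ0,$$
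where $G,H$ are positive semidefinite and $A$ is arbitrary. We make no stabilizability or detectability assumption.

Let $M$ be the cone of positive definite matrices with the metric $\mathrm{tr}(X^{-1}YX^{-1}Y')$. Let $\sigma Y$ be the decreasingly ordered eigenvalues of $X^{-1}Y$. The field $XGX-H$ is the gradient of the geodesically convex function $\mathrm{tr}(GX)+\mathrm{tr}(HX^{-1})$. The field $-A^{\mathrm T}X-XA$ generates isometries. So $T$ is monotone and satisfies (a). This is the infinitesimal form of the contraction property in [20]. In general $T$ is neither a gradient nor monotone in the Euclidean metric.

For $o=I$, $R=C$ and $S\lambda=\lambda$, problem (6) reads
$$XGX-A^{\mathrm T}X-XA-H+\alpha X\ln X=0. \tag{15}$$
Theorems 4 and 5 and Corollary 4 give the following.

**Theorem 6.** For every $\alpha>0$, equation (15) has a positive definite solution $X_\alpha$. As $\alpha\to+0$, the relative residuals
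$$X_\alpha^{-1/2}T(X_\alpha)X_\alpha^{-1/2}=-\alpha\ln X_\alpha$$
converge to a matrix $V_0$ whose Frobenius norm satisfies
$$\|V_0\|_F=\inf_{X\succ0}\|X^{-1/2}T(X)X^{-1/2}\|_F .$$
If the infimum is attained, the residuals converge at the rate $O(\alpha)$.

Taking for $S$ the subdifferential of a symmetric gauge function, Theorem 3 handles any orthogonally invariant norm of the relative residual, including the spectral and trace norms.

Consider next the program
$$\inf\{g_0(x):\ g_j(x)\le0,\ j=1,\dots,n,\ x\in M_0\},$$
where $M_0$ is a Hadamard manifold and the $g_j$ are continuously differentiable and geodesically convex. The program may be infeasible or unbounded. On $M=M_0\times\mathbb R^n$ put
$$T(x,p)=\Big(\nabla g_0(x)+\sum_j p_j\nabla g_j(x),\ -g(x)+N_{\mathbb R^n_+}p\Big),\qquad\sigma(y_1,y_2)=(\|y_1\|,y_2),$$
where $g=(g_1,\dots,g_n)$. This field satisfies (a).

For $o=(x^0,0)$, $R=C$ and $S\lambda=\lambda$, problem (6) gives $p_\alpha=g^+(x_\alpha)/\alpha$, where $x_\alpha$ minimizes
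$$g_0(x)+\frac\alpha2\,d(x,x^0)^2+\frac1{2\alpha}\|g^+(x)\|^2 .$$
From Theorems 4 and 5 we obtain

**Theorem 7.** As $\alpha\to+0$, the vectors $\alpha\log_{x^0}x_\alpha$ and $g^+(x_\alpha)$ converge. The sum of the squared norms of their limits equals the least squared Kuhn–Tucker residual $\inf\{\|y\|^2:y\in Tz,\ z\in M\}$.

For Euclidean $M_0$ this is the limit relation in Theorem 13 of [1]. Augmented Lagrangian methods for infeasible programs in linear spaces are studied in [10].
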